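# Minimax Variable Selection from Five Moment Summaries in Sub-Gaussian Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

The SEAS method of Zeng, Mai and Zhang reads the data through one summary, consisting of a sample covariance matrix and a cross-moment matrix. Its guarantee for retaining all $s$ active variables among $p$ requires coefficients of order at least $\sqrt{s\log p/n}$. We determine how far this requirement can be lowered for sub-Gaussian data with a well-conditioned covariance and a fixed number of response functions. If the summary is reported on five disjoint folds, order $\sqrt{\log p/n}$ suffices for exact selection in polynomial time, without a regression model or an irrepresentable condition. Access to individual observations cannot improve this order. Our construction weights the folds by five operators that sum to the identity and have square zero. Without sparsity, it gives an asymptotically linear estimate of each coefficient whenever $p=o(n)$. For a single summary, with $3\le s\le p/2$ and $\log p\le n$, the minimax threshold is instead of order $\sqrt{\log p/n}+\min(s/n,n^{-1/3})$, even under the linearity and coverage conditions.

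**Keywords:** Bias correction, central subspace, minimax lower bound, variable selection.

## 1 Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by a few linear combinations that carry all its information about a response $Y$. Their minimal span is the central subspace (CS; Cook, 1998). When $p$ exceeds the sample size $n$, one supposes that only $s$ predictors enter the CS and tries to identify them.

Zeng, Mai and Zhang (2024) give a common treatment of sliced inverse regression (SIR; Li, 1991), intraslice covariances (Cook and Ni, 2006) and principal fitted components (Cook and Forzani, 2008). Each method targets the span of a matrix $B^\star=\Sigma^{-1}U$. Their estimator, SEAS, solves a convex program whose data inputs are $\widehat\Sigma$ and $\widehat U$. We call such a pair a *summary*.

Let $b$ be a lower bound on the norms of the nonzero rows of $B^\star$. Their Corollary 2 shows that SEAS retains all active variables under their Assumption (A2), which requires at least $b\gtrsim\sqrt{s\log p/n}$. For exact selection they add an irrepresentable condition. We ask how small $b$ can be for any method built from summaries, keeping their setting of sub-Gaussian data, well-conditioned $\Sigma$ and a bounded number of slices. Table 1 gives the answer.

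| Information used | Order of $b$ | Status |
|---|---|---|
| One summary, under (A2) | $\sqrt{s\log p/n}$ or larger | earlier sufficient condition |
| One summary, best method | $\sqrt{\log p/n}+\min(s/n,n^{-1/3})$ | necessary and sufficient |
| Four summaries, $s\log^2n\le cn$ | $\sqrt{\log p/n}$ | necessary and sufficient |
| Five summaries, or all observations | $\sqrt{\log p/n}$ | necessary and sufficient |

Table 1: Signal strength for variable selection. Necessity is in the minimax sense, for $3\le s\le p/2$, $\log p\le n$ and large $n,p$.

Our first contribution is that five summaries attain the best possible order. For $b\asymp s^{-1/2}$, the sample size falls from $s^2\log p$ under (A2) to $s\log p$. This order was known for single-index models with Gaussian predictors (Neykov, Lin and Liu, 2016; Neykov, Liu and Cai, 2016) and for correctly specified linear models (Ndaoud and Tsybakov, 2020; Guo, Zhu and Fan, 2020). We assume neither.

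Our second contribution is the bias correction behind this result. Without a linear model, a least squares coefficient in dimension $p$ can have bias of order $p/n$. Under finite moment assumptions, Chang, Kuchibhotla and Rinaldo (2023) correct it for $p=o(n^{2/3})$, up to logarithms. Lin et al. (2024) obtain the same scaling for the jackknife. Larger $p$ can be reached by using more sample splits as the order of correction grows (Koltchinskii and Li, 2023). U-statistics of growing order reach $n$ divided by a power of $\log n$, but they use individual observations (Robins et al., 2008; Liu et al., 2017; Chang and Kuchibhotla, 2026). For sub-Gaussian data, we reach the whole range $p=o(n)$ from five Gram matrices. We know of no earlier correction of all orders from a bounded number of them.

Our third contribution is a lower bound for every method that uses one summary. An active variable with coefficient of order $\min(s/n,n^{-1/3})$ can be almost indistinguishable from the inactive ones, so even screening fails. The obstruction is a loss of information, and no choice of penalty removes it.

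### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_{L^q}$ for the moment norm. The rows of $A$ indexed by $I$ form $A_I$, and $\|A\|_{(m)}=\max_{|I|\le m}\|A_I\|_F$. The matrix $\Pi_S$ projects onto the coordinates in $S$, and TV denotes total variation distance. Positive constants $c,C$ may change between lines. They depend only on $M$ and $H$ below and, in the lower bounds, on $f$.

## 2 Method

### 2.1 Review of the population problem

Let $F=f(Y)\in\mathbb R^H$ for a known function $f$ and a fixed $H$. For centered $X$, put
$$\Sigma=\mathrm E(XX^\top),\quad U=\mathrm E(XF^\top),\quad B^\star=\Sigma^{-1}U,\quad \mathcal A=\{j:B^\star_j\ne0\}.$$
Indicators of prespecified slices give SIR, up to scaling each column by its slice probability. Their products with $Y$ give intraslice covariances, and fitting functions give principal fitted components.

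Split $n$ independent observations into $K\le5$ folds $I_1,\ldots,I_K$ of size $\nu=n/K$, which we take to be an integer. Define
$$\widehat\Sigma_l=\nu^{-1}\sum_{i\in I_l}X_iX_i^\top,\qquad \widehat U_l=\nu^{-1}\sum_{i\in I_l}X_iF_i^\top ,$$
and let $\widehat\Sigma,\widehat U$ be their averages. A *$K$-summary selector* is an estimator of $\mathcal A$ that depends only on these $2K$ matrices, the fold means of $X$, and the responses. Our procedures use only the matrices.

For $S\subseteq\{1,\ldots,p\}$, let $B^S$ minimize $\frac12\langle B,\Sigma B\rangle-\langle B,U\rangle$ among matrices with rows supported on $S$. Put $G^S=U-\Sigma B^S$, which vanishes on the rows in $S$.

### 2.2 Square-zero weights

The expansion of $\widehat\Sigma^{-1}\widehat U$ contains products in which neighboring sampling errors come from the same observations. These products cause the bias. A weighted average of the folds avoids them if its weights satisfy
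$$\omega_1+\cdots+\omega_K=1,\qquad \omega_l^2=0\quad(l=1,\ldots,K).\tag{1}$$
Taking traces shows that neither numbers nor finite matrices satisfy (1). Operators on an infinite-dimensional space can. Decompositions into five bounded square-zero operators are due to Pearcy and Topping (1967). For four summands, see Wang and Wu (1991) and de Seguins Pazzis (2017). We use the following explicit versions, each with a linear functional $\phi$ satisfying $\phi(1)=1$.

**Five folds.** On $\ell^2(\mathbb N)$ define $Q_1e_i=e_{2i-1}$ and $Q_2e_i=e_{2i}$. Then $Q_l^*Q_l=I$ and $Q_1Q_1^*+Q_2Q_2^*=I$. With $N=3I-2Q_1-2Q_2$, set
$$\omega_l=2\begin{pmatrix}I&Q_l^*\\-Q_l&-Q_lQ_l^*\end{pmatrix}\ (l=1,2),\qquad \omega_3=-3\begin{pmatrix}I&I\\-I&-I\end{pmatrix},$$
$$\omega_4=\begin{pmatrix}0&N^*\\0&0\end{pmatrix},\qquad \omega_5=\begin{pmatrix}0&0\\-N&0\end{pmatrix}.$$
Direct calculation gives (1) and $\|\omega_l\|\le6$. Replace this system by the direct sum of its five cyclic relabelings. Let $\phi(a)=\langle e,ae\rangle$, where $e$ consists of five copies of $(e_1,0)/\sqrt5$. Then
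$$\phi(\omega_l)=1/5,\qquad |\phi(\omega_{c_1}\cdots\omega_{c_r})|\le6^r.\tag{2}$$

**Four folds.** On real polynomials define
$$(\omega_{1,2}\,g)(z)=\tfrac z2\{g(z)\pm g(-z)\},\qquad (\omega_{3,4}\,g)(z)=\tfrac{1-z}2\{g(z)\pm g(2-z)\}.$$
These operators sum to the identity. Each kills the polynomials of one parity about $0$ or $1$ and takes values of that same parity, so (1) holds. Put $\phi(a)=(a1)(0)$. The supremum of $|\omega_lg|$ on $[-R,R]$ is at most $R+1$ times that of $|g|$ on $[-R-2,R+2]$. Hence
$$|\phi(\omega_{c_1}\cdots\omega_{c_r})|\le(2r)^r.\tag{3}$$

**One fold.** For comparison we also allow $K=1$, with $\omega_1=1$. Only the first identity in (1) then holds.

## 3 Estimation procedure

Form the matrices with operator entries
$$\Sigma_\omega=\sum_l\omega_l\widehat\Sigma_l,\qquad U_\omega=\sum_l\omega_l\widehat U_l.$$
Given $S$, run $J$ gradient steps from $\mathbb B^{(0)}=0$ and then apply $\phi$ entrywise:
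$$\begin{gathered}\mathbb B^{(j+1)}=\mathbb B^{(j)}+M^{-1}\Pi_S(U_\omega-\Sigma_\omega\mathbb B^{(j)}),\\ \widetilde B^S=\phi(\mathbb B^{(J)}),\qquad \widetilde G^S=\phi(U_\omega-\Sigma_\omega\mathbb B^{(J)}).\end{gathered}\tag{4}$$
Here $M$ is the constant in Assumption (M1) below. The outputs are real matrices. They involve at most $(K+1)^{J+1}$ words in the $\omega_l$, and each word can be evaluated in time exponential in its length. Thus $J=O(\log n)$ gives polynomial running time.

We insert (4) into a forward–backward search of the kind studied by Needell and Tropp (2009) and Zhang (2011).

**Algorithm 1.**

1. Input the summaries, $M$ and $b$. Let $m_0$ be the smallest power of two with $m_0\ge\max(1,M^2/b^2)$. Set $t_0=\lceil4M^2\log(16M)\rceil$ and $S=\emptyset$.
2. For $m=m_0,m_0/2,\ldots,1$, use (4) with $J=\lceil M^2\log(C_0m_0/m)\rceil$, where $C_0$ is a sufficiently large constant, as follows.
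   - (a) Repeat $t_0$ times: add to $S$ the indices of the $\min(m,p)$ rows of $\widetilde G^S$ with largest norm.
   - (b) Replace $S$ by $\{j:\|\widetilde B^S_j\|>b/2\}$.
3. Output $\widehat{\mathcal A}=S$.

## 4 Theory

We use two assumptions, with a constant $M\ge1$. The proofs are in the Supplementary Materials below.

**(M1)** $\mathrm E\exp(a^\top X)\le\exp(M\|a\|^2/2)$ for all $a$, $\Sigma\succeq M^{-1}I$, and $\mathrm E\exp(\|F\|^2/M)\le2$.

**(M2)** $|\mathcal A|\le s$ and $\|B^\star_j\|\ge b$ for every $j\in\mathcal A$.

Assumption (M1) implies $\mathrm EX=0$, $\Sigma\preceq MI$ and $\langle B^S,\Sigma B^S\rangle\le \mathrm E\|F\|^2\le M$. With (M2), this gives
$$\|B^S\|_F\le M,\qquad |\mathcal A|\le\min(s,M^2/b^2).\tag{5}$$
We may therefore assume $b\le M$.

### 4.1 General results for the weighted estimator

Call a word $(c_1,\ldots,c_r)$ *reduced* if its neighboring letters differ.

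**Lemma 1.** *Let $W_i\in\mathbb R^d$ be i.i.d., with $\|u^\top W_i\|_{L^j}\le C\sqrt j$ for all unit $u$ and $j\ge2$. For at most five disjoint index sets with $|I_l|\le\nu$, put*
$$\Delta_l=\nu^{-1}\sum_{i\in I_l}(W_iW_i^\top-\mathrm EW_iW_i^\top).$$
*Let $q\ge2$ be even and $d+rq\le\nu$. For every reduced word of length $r$, fixed unit vectors $u,v$, and fixed matrices with $\|A_t\|\le1$,*
$$\|u^\top\Delta_{c_1}A_1\Delta_{c_2}\cdots A_{r-1}\Delta_{c_r}v\|_{L^q}\le C^r\Big(\frac{d+rq}{\nu}\Big)^{(r-1)/2}\sqrt{\frac q\nu}.$$

The last factor contains no $d$, even when every fold appears many times. The lemma is a finite-sample relative of asymptotic freeness (Voiculescu, 1991). It needs neither independent coordinates nor rotational invariance.

**Proposition 1.** *Assume (M1). Fix $S$ and $A\in\mathbb R^{p\times H}$ with $\|A\|_F\le1$. Suppose that $S$ and the nonzero rows of $A$ together involve at most $d$ indices. For $J\ge1$ and even $q\ge2$, put*
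$$\mathcal E_q=\|\langle A,\widetilde B^S-B^S\rangle\|_{L^q}+\|\langle A,\widetilde G^S-G^S\rangle\|_{L^q}.$$

*(i) If $K=5$ and $d+Jq\le cn$, then $\mathcal E_q\le C\sqrt{q/n}+Ce^{-J/M^2}$.*

*(ii) The same bound holds if $K=4$ and $J^2(d+Jq)\le cn$.*

*(iii) If $K=1$ and $d+Jq\le cn$, it holds with the additional term $C(d+Jq)/n$.*

**Theorem 1.** *Assume (M1). Let $\widetilde B$ be given by (4) with $K=5$, $S=\{1,\ldots,p\}$ and $J=\lceil2M^2\log n\rceil$. For fixed $A$ with $\|A\|_F\le1$ and even $q\ge2$ with $p+q\log n\le cn$,*
$$\big\|\langle A,\widetilde B-B^\star-\Sigma^{-1}(\widehat U-\widehat\Sigma B^\star)\rangle\big\|_{L^q}\le \frac{C\sqrt{q(p+q\log n)}}n.$$

The linear term averages the usual least squares influence function. Each coefficient is therefore estimated at rate $n^{-1/2}$ when $p$ is at most a small constant times $n$. The remainder is $o_P(n^{-1/2})$ whenever $p=o(n)$.

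### 4.2 Exact variable selection

**Theorem 2.** *Assume (M1), (M2), $p\ge3$ and $b\ge C\sqrt{\log p/n}$ for a sufficiently large $C$. Algorithm 1 runs in polynomial time for fixed $M,H$. It returns $\mathcal A$ with probability at least $1-1/p$ in each of the following cases:*

*(i) $K=5$;*

*(ii) $K=4$ and $s\log^2n\le cn$;*

*(iii) $K=1$ and $b\ge C\min(s/n,n^{-1/3})$.*

In case (i) the algorithm can be run with $b=C\sqrt{\log p/n}$. It then needs no knowledge of the sparsity, the signal strength or the structural dimension.

### 4.3 Lower bounds

Let $\mathcal P(s,b)$ be the class of laws satisfying (M1) and (M2). Let $\mathcal P_0(s,b)$ be the subclass in which the CS exists, equals $\operatorname{span}(B^\star)=\operatorname{span}(\beta)$ for a nonzero vector $\beta$, and $\mathrm E(X\mid\beta^\top X)$ is linear.

**Theorem 3.** *Fix $H\ge2$ and $f$ such that $\operatorname{Cov}\{Y,f(Y)\}\ne0$ for $Y$ uniform on $\{1,\ldots,H\}$. Let $M$ be sufficiently large, $3\le s\le p/2$ and $0<\varrho\le1/10$.*

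*(i) If $\log p\le n$ and $b\le c\varrho\sqrt{\log p/n}$, every selector based on the full sample satisfies*
$$\inf_{\mathcal P_0(s,b)}\mathbb P(\widehat{\mathcal A}=\mathcal A)\le\varrho+\frac{\log2}{\log p}.$$

*(ii) If $b\le c\varrho\min(s/n,n^{-1/3})$, every one-summary selector that outputs at most $L$ variables satisfies*
$$\inf_{\mathcal P_0(s,b)}\mathbb P(\mathcal A\subseteq\widehat{\mathcal A})\le\frac L{p-s}+C\varrho+o(1).$$
*Every one-summary selector, with no size restriction, satisfies*
$$\inf_{\mathcal P_0(s,b)}\mathbb P(\widehat{\mathcal A}=\mathcal A)\le\frac1{p-s}+C\varrho+o(1).$$
*The $o(1)$ terms vanish as $n\to\infty$, uniformly in $p,s,\varrho,L$ and the selector.*

The condition on $f$ holds for slice indicators, for their products with $Y$, and for fitting functions that include $Y$. Part (i) is the familiar Fano bound (cf. Wainwright, 2009), included for completeness.

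Part (ii) says that a screening rule can do essentially no better than a random list of $L$ variables. It also applies to the union of the SEAS supports over a fixed tuning grid. Choosing among these fits, by cross-validation or by an oracle, therefore cannot help when their total size is $o(p)$.

Theorems 2 and 3 give the thresholds in Table 1.

**Corollary 1.** *In the setting of Theorem 3, let $\log p\le n$ and let $n,p$ be sufficiently large. Over either $\mathcal P(s,b)$ or $\mathcal P_0(s,b)$, the smallest $b$ permitting exact selection with probability at least $1/2$ has order*

- *$\sqrt{\log p/n}$ for five-summary selectors and for unrestricted selectors;*
- *$\sqrt{\log p/n}+\min(s/n,n^{-1/3})$ for one-summary selectors.*

## 5 Discussion

The factor $\sqrt s$ in Assumption (A2) of Zeng, Mai and Zhang (2024) can be removed entirely once their inputs are recorded on five folds. With the pooled inputs, Theorem 3 identifies what remains.

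We have not determined the thresholds for two or three summaries, and our construction does not extend to them. Indeed, (1) with $K=3$ gives $\omega_1\omega_2+\omega_2\omega_1=1-2\omega_3$, whose left side commutes with $\omega_1$. By symmetry all the weights commute, so $1=(\omega_1+\omega_2+\omega_3)^4=0$.

The procedure is a theoretical construction. It needs an upper bound $M$, its constants are large, and the exponent in its running time depends on $M$. The lower bound does not cover methods that use a separate covariance matrix for each slice.

## Supplementary Materials

### A Proof of Lemma 1

Write $\Psi$ for the bilinear form, $\Gamma=\mathrm EW_iW_i^\top$ and $\Xi_i=W_iW_i^\top-\Gamma$. Put $\tau=\sqrt{(d+rq)/\nu}\le1$ and $\chi_i=(1+\|W_i\|)^2/\nu$. The standard net bounds for sub-Gaussian vectors (Vershynin, 2018, Chapter 4) give, for $j\ge1$,
$$\big\|\|W_i\|\big\|_{L^j}\le C\sqrt{d+j},\qquad \big\|\|\Delta_l\|\big\|_{L^j}\le C\Big(\sqrt{\frac{d+j}\nu}+\frac{d+j}\nu\Big).\tag{6}$$
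Thus $\|\Delta_l\|$, $\chi_i$ and $\|\Xi_i\|/\nu\le C\chi_i$ all have $L^{4rq}$ norm at most $C\tau$. With $[a]=|W_i^\top a|+\|a\|$, we also have
$$|a^\top\Xi_ia'|\le C[a][a'],\qquad \|\Xi_ia\|\le C(1+\|W_i\|)[a].\tag{7}$$

Fix $i$, and let $\Delta_l^{-}$ omit observation $i$. Expand $\Psi=\sum_P\Psi_P$, where $P$ ranges over the subsets of positions whose letter is the fold of $i$. The term $\Psi_P$ has $\Xi_i/\nu$ at the positions in $P$ and $\Delta^-_{c_t}$ at the others.

**Step 1: fluctuations.** For $P\ne\emptyset$, apply (7) at the first and last positions of $P$. This gives unit vectors $a,a'$, independent of $W_i$, such that
$$|\Psi_P|\le C\nu^{-1}[a][a']\,(C\chi_i)^{|P|-1}\prod_{t\notin P}\|\Delta^-_{c_t}\|.$$
Integrate over $W_i$ alone, use Hölder's inequality and sum over $P$. For $2\le j\le q$, the conditional $L^j$ norm of $\Psi-\Psi_\emptyset$ is at most $jR_i$, where $R_i$ does not depend on $W_i$ and $\|R_i\|_{L^q}\le C^r\tau^{r-1}/\nu$.

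Let $\mathrm E_i$ condition on the first $i$ observations. The martingale differences of $\Psi$ are $D_i=(\mathrm E_i-\mathrm E_{i-1})(\Psi-\Psi_\emptyset)$. Jensen's inequality and $j^j\le e^jj!$ give
$$\big\|\mathrm E_{i-1}|D_i|^j\big\|_{L^{q/j}}\le j!\,\sigma^j,\qquad \sigma=C^r\tau^{r-1}/\nu.$$
Put $T_i=D_1+\cdots+D_i$ and $y=\max(\|T_{i-1}\|_{L^q},2q\sigma)$. In the binomial expansion of $\mathrm ET_i^q$, the term linear in $D_i$ vanishes. Hence
$$\mathrm ET_i^q\le y^q\Big\{1+\sum_{j\ge2}(q\sigma/y)^j\Big\}\le y^q(1+2q^2\sigma^2/y^2),$$
so $\|T_i\|_{L^q}^2\le y^2+4q\sigma^2$. There are at most $5\nu$ observations, and $q\le\nu$. Therefore
$$\|\Psi-\mathrm E\Psi\|_{L^q}\le2\sigma\sqrt{q^2+5\nu q}\le C^r\tau^{r-1}\sqrt{q/\nu}.\tag{8}$$

**Step 2: the mean.** Let $\eta_j$ be the supremum of the $L^2$ norms of the forms in the lemma with length $j$. The supremum runs over all reduced words, vectors, matrices and admissible index sets.

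If $I_{c_1}$ is empty, then $\Psi=0$. Otherwise take $i\in I_{c_1}$. By exchangeability,
$$\mathrm E\Psi=|I_{c_1}|\sum_{P\ni1}\mathrm E\Psi_P.$$
The term $P=\{1\}$ has mean zero. For any other $P$, let $t$ be its second smallest element. Since the word is reduced, $t\ge3$. With $z=\Xi_iu$,
$$\nu^2\Psi_P=(z^\top NW_i)(W_i^\top g)-z^\top N\Gamma g.$$
Here $N$ is a reduced product of length $t-2$ that is independent of $W_i$, and $g$ is the vector to the right of position $t$. Conditioning on $W_i$ gives
$$\|z^\top NW_i\|_{L^2}\le Cd\,\eta_{t-2}.$$

We next show that $\|W_i^\top g\|_{L^2}\le C(C\tau)^{r-t}$. If $|P|=2$, this holds because $g$ is independent of $W_i$. Otherwise write $g=N'\Xi_ig'/\nu$ at the last position of $P$, with $g'$ independent of $W_i$. Then (7) gives $|W_i^\top g|\le C\chi_i\|N'\|[g']$, and Hölder's inequality applies.

Hölder's inequality also gives $\mathrm E|z^\top N\Gamma g|\le C\sqrt d(C\tau)^{r-2}$. There are at most $2^{r-t}$ sets $P$ for each $t$, and $d/\nu\le\tau^2$. Combining these bounds with (8) for the second moment yields
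$$\eta_r\le C^r\tau^{r-1}\nu^{-1/2}+\sum_{j=1}^{r-2}(C\tau)^{r-j}\eta_j.$$
The same recursion holds at all shorter lengths, with the same $C$ and $\tau$. Induction gives $\eta_r\le(2C)^r\tau^{r-1}\nu^{-1/2}$. Since $|\mathrm E\Psi|\le\eta_r$, the lemma follows from (8). ∎

### B Proofs of Proposition 1 and Theorem 1

Put $\mathbb D=\Sigma_\omega-\Sigma$ and $\mathbb N=U_\omega-U-\mathbb DB^S$. Because $\sum_l\omega_l=1$, both are sums over $l$ of $\omega_l$ times a centered sampling error from fold $l$. Let
$$\Lambda=\Pi_S(I-\Sigma/M)\Pi_S,\qquad \mathbb L=\Lambda-M^{-1}\Pi_S\mathbb D\Pi_S,$$
so that $\|\Lambda\|\le1-M^{-2}$. Solving (4) for $\mathbb T=\mathbb B^{(J)}-B^S$ gives
$$\mathbb T=-\mathbb L^JB^S+M^{-1}\sum_{j=0}^{J-1}\mathbb L^j\Pi_S\mathbb N.\tag{9}$$
The two errors are
$$\widetilde B^S-B^S=\phi(\mathbb T),\qquad \widetilde G^S-G^S=\phi(\mathbb N-\Sigma\mathbb T-\mathbb D\mathbb T).$$

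Expand their inner products with $A$ according to the number $r\le J+1$ of factors $\mathbb D$ and $\mathbb N$. The terms with $r=0$ are at most $Ce^{-J/M^2}$ in absolute value.

For $r\ge1$, let $W$ consist of $F$ and the at most $d$ relevant predictors. The part of degree $r$ is a sum over words $(c_1,\ldots,c_r)$. Each summand is $\phi(\omega_{c_1}\cdots\omega_{c_r})$ times a linear combination of forms $u^\top\Delta_{c_1}A_1\cdots\Delta_{c_r}v$, normalized as in Lemma 1. The absolute coefficients of this combination sum to at most $C^r$, because each of the at most $r+1$ runs of $\Lambda$ contributes at most $\sum_j\|\Lambda\|^j\le M^2$.

Put $\tau^2=\{d+H+(J+1)q\}/\nu$. For $K=4,5$, (1) removes every word that is not reduced. By Lemma 1, (2) and (3), the part of degree $r$ has $L^q$ norm at most
$$C^r\tau^{r-1}\sqrt{q/n}\quad(K=5),\qquad (Cr)^r\tau^{r-1}\sqrt{q/n}\quad(K=4).\tag{10}$$
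These bounds sum to at most $C\sqrt{q/n}$ when $\tau$, respectively $J\tau$, is sufficiently small. This proves (i) and (ii).

For $K=1$, Lemma 1 still handles degree one. By (6), each degree $r\ge2$ contributes at most $(C\tau)^r$. These terms sum to at most $C\tau^2$, which proves (iii).

For Theorem 1, (2) gives $\phi(\mathbb N)=\widehat U-\widehat\Sigma B^\star$. The part of degree one in $\phi(\mathbb T)$ is
$$(I-\Lambda^J)\Sigma^{-1}\phi(\mathbb N)+M^{-1}\sum_{j=0}^{J-1}\Lambda^j(\widehat\Sigma-\Sigma)\Lambda^{J-1-j}B^\star.$$
After pairing with $A$, degrees zero and one thus differ from the stated linear term by at most $CJe^{-J/M^2}\le C/n$ in $L^q$. By (10), the higher degrees contribute at most $C\tau\sqrt{q/n}$. ∎

### C Proof of Theorem 2

Put $\epsilon=1/(16M)$.

**Step 1: uniform accuracy.** We show that, with probability at least $1-1/p$, at every level $m$ and for every $S$ with $|S\triangle\mathcal A|\le(t_0+1)m$,
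$$\max\{\|\widetilde B^S-B^S\|_{(m)},\|\widetilde G^S-G^S\|_{(m)}\}\le\epsilon b\sqrt m.\tag{11}$$
For each set of $\min(m,p)$ rows, take a $1/2$-net of the unit Frobenius sphere on those rows, of size at most $5^{mH}$. There are at most $p^{C_1m}$ pairs of a set $S$ and a net point $A$. Let $q$ be the smallest even integer at least $(C_1+2)m\log p$, and take $d=|\mathcal A|+(t_0+2)m$.

We have $J\le C\log(4m_0/m)$ and $m_0\le2M^2/b^2$. By (5),
$$d+J^3q\le Cm_0\log p\le Cb^{-2}\log p.$$
This is an arbitrarily small fraction of $n$ when the constant in the theorem is large. Hence Proposition 1 applies for $K=1,5$. It also applies for $K=4$, since $J^2|\mathcal A|\le Cs\log^2n$.

Both $\sqrt{q/n}$ and $e^{-J/M^2}\le b\sqrt m/(C_0M)$ can be made arbitrarily small multiples of $b\sqrt m$, by choosing first $C_0$ and then the constant in the theorem. For $K=1$, the extra term is at most $C|\mathcal A|/n+C\sqrt{q/n}$. By (5), either $b\ge Cs/n$ or $b\ge Cn^{-1/3}$ makes $|\mathcal A|/n$ a small multiple of $b$.

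A random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. The union bound therefore gives (11), with failure probability at most $\sum_m2p^{-2m}\le1/p$.

**Step 2: contraction.** Assume (11), and define
$$\mathcal L(S)=b^{-2}\|B^\star_{S^c}\|_F^2+|S\setminus\mathcal A|,\qquad R(S)=\langle B^\star-B^S,\Sigma(B^\star-B^S)\rangle.$$
Then $|S\triangle\mathcal A|\le\mathcal L(S)$ and $\mathcal L(\emptyset)\le m_0$. Suppose that level $m$ starts with $\mathcal L(S)\le m$, so that $R(S)\le Mb^2m$. All sets at which (4) is evaluated at this level are covered by (11) and satisfy $|\mathcal A\setminus S|\le m$.

Only rows in $\mathcal A\setminus S$ contribute to $R(S)=\langle G^S,B^\star-B^S\rangle$. Hence $\|G^S\|_{(m)}^2\ge R(S)/M$. The set $I$ added in Step 2(a) of the algorithm satisfies
$$\|G^S_I\|_F\ge\|G^S\|_{(m)}-2\epsilon b\sqrt m.$$
Comparing $B^{S\cup I}$ with $B^S+\Pi_IG^S/M$ gives
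$$R(S\cup I)\le R(S)-\frac{\|G^S_I\|_F^2}M\le\Big(1-\frac1{2M^2}\Big)R(S)+\frac{4\epsilon^2b^2m}M.$$
After $t_0$ additions, $R(S)\le9M\epsilon^2b^2m$. It follows that
$$\|\widetilde B^S-B^\star\|_{(m)}\le4M\epsilon b\sqrt m=b\sqrt m/4.$$

Let $S'$ be the thresholded set. Every $j\in S'\triangle\mathcal A$ satisfies
$$\|\widetilde B^S_j-B^\star_j\|\ge\tfrac12\max(b,\|B^\star_j\|).$$
There are thus fewer than $m$ such indices, and $\mathcal L(S')\le m/4$. The induction continues to the last level, after which $\mathcal L<1$ and $S=\mathcal A$.

Finally, $m_0\le n$, so the algorithm makes $O(\log n)$ calls to (4), each with $J=O(\log n)$. ∎

### D Proof of Theorem 3

We use three facts.

**(F1)** Consider i.i.d. vectors of fixed dimension with finite nonsingular covariance. If some partial sum has a density, the standardized sums converge to the normal law in TV. This is Prokhorov's theorem; see Bally and Caramellino (2016) for the multivariate form.

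**(F2)** Append independent standard Gaussian columns to a matrix. By rotational invariance, the conditional law of the new Gram matrix depends only on the old Gram matrix.

**(F3)** Suppose that $Y$ is independent of $X$ given $\beta^\top X$, and that the law of $X$ dominates Lebesgue measure on a slab $\{|\beta^\top x|<a\}$. If $\mathrm E(Y\mid X)$ is not almost everywhere constant there, the CS is $\operatorname{span}(\beta)$. Indeed, a dimension reduction subspace that omits $\beta$ is orthogonal to some $z$ with $\beta^\top z=1$. By Fubini's theorem, $\mathrm E(Y\mid X)$ would be almost everywhere constant on almost every segment crossing the slab in direction $z$. This is impossible for a nonconstant function of $\beta^\top x$.

Throughout, $Y$ is uniform on $\{1,\ldots,H\}$. Put $\alpha(Y)=2\sqrt6\{Y-(H+1)/2\}$ and $v=\mathrm E\{\alpha(Y)f(Y)\}\ne0$.

#### D.1 Part (i)

For $j\le p$, let $X=b'\alpha(Y)e_j+N(0,I)$ with independent noise and $b'=Cb\le1$. The only nonzero row of $B^\star$ has norm
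$$b'\|v\|/(1+b'^2\mathrm E\alpha^2)\ge b.$$
Linearity holds, and (F3) shows that the law belongs to $\mathcal P_0(s,b)$. The Kullback–Leibler divergence of the sample from the law with $b'=0$ is at most $Cnb^2$. Fano's inequality bounds the average probability of identifying $j$ by $(Cnb^2+\log2)/\log p$. ∎

#### D.2 Part (ii)

We mix two groups with opposite residual correlations. The nuisance predictors vary in only one group, so fitting them shifts the pooled residual correlation. A real coefficient cancels this shift, and a prior conceals the remaining evidence. Correlated priors on two nuisance regressions also appear in Robins et al. (2009).

We may assume that $n$ is large. Set
$$k=\min(s-2,\lfloor n^{2/3}\rfloor),\qquad \delta=\frac{\varrho k}{n-k},\qquad \varrho'=\varrho+\delta=\frac{n\delta}k\le2\varrho.$$
Then $\delta\sqrt k\le2\varrho$ and $\delta\ge(\varrho/3)\min(s/n,n^{-1/3})$.

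**Step 1: the models.** Take $Y$, a uniform sign $V$, $G\sim N(0,I_k)$, $g\sim N(0,1)$ and
$$\varepsilon\sim\tfrac35\mathrm{Unif}[-1,1]+\tfrac25\mathrm{Unif}[-\sqrt6,\sqrt6],$$
all independent. The first four moments of $\varepsilon$ are those of $N(0,1)$. Define
$$T=\alpha(Y)+\varepsilon,\qquad Z=\sqrt2\,1\{V=1\}G,\qquad x=\varrho V\varepsilon+\sqrt{1-\varrho^2}\,g.$$
For $j>k+1$ and $\theta,\gamma\in\mathbb R^k$, set
$$X_1=T+\delta x+\theta^\top Z,\qquad (X_2,\ldots,X_{k+1})^\top=Z,\qquad X_j=x+\gamma^\top Z.$$
All other predictors are independent standard normals.

Then $T=\beta^\top X$, where $\beta$ has entries $1$, $-(\theta-\delta\gamma)$ and $-\delta$ in these three blocks and zeros elsewhere. Almost surely $Y$ is a function of $T$, and $\mathrm E(X\mid T)=Te_1$. Consequently
$$B^\star=\beta v^\top/\operatorname{Var}(T).$$
Fact (F3) applies because the component $V=1$ has a positive density on $\{|T|<H\sqrt6\}$.

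The variables $T,Z,x$ are uncorrelated, with variances bounded above and below. Given $V$, they are bounded linear combinations of independent centered sub-Gaussian variables. Thus (M1) holds for a large constant $M$ whenever $\|\theta\|\le5$ and $\|\gamma\|\le1$.

**Step 2: the prior.** Let $h(u)\propto\{1-(u-3)^2\}_+^2$, normalized so that $\int h^2=1$. Put $\ell=2h'/h$ on $(2,4)$. Draw $u_1,\ldots,u_k$ independently with density $h^2$, and set coordinatewise
$$\gamma=\delta\ell(u)/\sqrt k,\qquad \theta=u/\sqrt k+\gamma.$$
We have $\mathrm E\ell(u_i)=0$ and $\mathrm E\ell(u_i)^2<\infty$. The event $\mathcal G=\{\max_i\delta|\ell(u_i)|\le1\}$ therefore has probability at least $1-C\varrho^2$.

On $\mathcal G$, we have $\|\theta\|\le5$, $\|\gamma\|\le1$ and $\theta_i-\delta\gamma_i\ge k^{-1/2}\ge\delta$. The model then belongs to $\mathcal P_0(s,b)$, with $\mathcal A=\{1,\ldots,k+1,j\}$.

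We need two properties of this prior. Let $a=\sqrt\delta$ and let $\eta\sim N(0,I_k)$ be independent of $u$. Put $\eta'=\eta+a\ell(u)$ and $u'=u+a\eta'$. Then, for every fixed $z$,
$$\mathrm{TV}\{(u',\eta'),(u,\eta)\}\le C\delta\sqrt k\le C\varrho,\qquad \mathrm{TV}(u+z,u)\le C\|z\|.\tag{12}$$

To prove the first bound, consider one coordinate and let $\psi$ be the square root of the standard normal density. Apply the bijection $(u,y)\mapsto(u-ay,y)$ to both laws. Their root densities become
$$h(u)\psi\{y-a\ell(u)\}\qquad\text{and}\qquad h(u+ay)\psi(y).$$
Both equal $h(u)\psi(y)+ay\,h'(u)\psi(y)$ up to an $L^2$ error of at most $Ca^2$. This follows from Taylor's formula, since $\psi'(y)=-y\psi(y)/2$ and $h\ell^2,h''\in L^2$.

TV is at most the $L^2$ distance between root densities, and the square of that distance is subadditive over products. This proves the first bound. The second follows in the same way from $h'\in L^2$.

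**Step 3: Gaussian replacement.** Let $\mathcal T$ consist of the responses and the Gram matrix of all predictor columns and all $H$ class indicators. Every one-summary selector is a function of $\mathcal T$.

Condition on the parameters and on all $(Y_i,V_i)$, which divide the sample into $2H$ cells. By (F2), the conditional law of a cell's Gram matrix depends on its $\varepsilon_i$ only through $(\sum\varepsilon_i,\sum\varepsilon_i^2)$. This pair has a density once the cell contains two observations. By (F1) and the four matching moments, replacing $\varepsilon$ by $N(0,1)$ changes the law of $\mathcal T$ by $o(1)$ in TV. We make this replacement from now on.

The pair $(\varepsilon+\delta x,x)$, given $V=\pm1$, is now centered normal with covariance
$$C_\pm=\begin{pmatrix}1\pm2\varrho\delta+\delta^2&\delta\pm\varrho\\ \delta\pm\varrho&1\end{pmatrix}.$$

**Step 4: an orthogonal decomposition.** Bold symbols denote sample columns and matrices. Condition on all $(Y_i,V_i,Z_i)$, and let $n_\pm$ be the sizes of the two groups. With probability $1-o(1)$, the following hold:

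- $n_\pm\ge0.4n$;
- $\|\mathbf Z^\top\mathbf Z/n-I\|\le1/2$;
- the columns of $\mathbf Z$ and the $2H$ cell indicators are linearly independent.

On this event, split $\mathbb R^n$ into three orthogonal spaces. The first is the span of $\mathbf Z$. The second is its complement within the span of $\mathbf Z$ and the cell indicators. The third is the remainder.

Each space has an orthonormal basis whose vectors are each supported in a single group. The third has $N_+=n_+-k-H$ basis vectors in group $+$ and $N_-=n_--H$ in group $-$.

The components of $(\mathbf X_1-\boldsymbol\alpha,\mathbf X_j)$ in the three spaces are conditionally independent. To determine the Gram matrix of $\mathbf X_1,\mathbf X_j,\mathbf Z$ and the class indicators, we need the first two components and only the $2\times2$ Gram matrix of the third.

**Step 5: the second and third spaces.** The second component consists of $2H$ normal pairs with covariance $I+O(\varrho)$. Replacing them by standard normal pairs costs at most $C\varrho$ in TV.

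The Gram matrix of the third component is a sum of independent Wishart matrices with parameters $(N_\pm,C_\pm)$. Put $N=N_++N_-$. Its mean differs from $NI$ off the diagonal by
$$N\delta+\varrho(N_+-N_-)=\varrho(n_+-n_-)-2H\delta.$$
The terms $\pm\varrho k$ cancel here by the choice of $\delta$. The diagonal differences are $0$ and $N\delta^2+2\varrho\delta(N_+-N_-)$. Since $k^2/n\le n^{1/3}$, every difference is at most $C\varrho(\sqrt n+|n_+-n_-|)$ in absolute value.

The covariance of the three distinct entries differs from that of a standard Wishart matrix with $N$ degrees of freedom by $O(N\varrho)$. Apply (F1) to each Wishart matrix; a linear change of variables makes the approximation uniform in $C_\pm$. Compare the resulting three-dimensional normal laws and use $\mathrm E|n_+-n_-|\le\sqrt n$. Replacing the Gram matrix by the standard Wishart matrix then costs at most $C\varrho+o(1)$ on average.

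**Step 6: the first space.** Let $\widehat\theta,\widehat\gamma$ be the least squares coefficients of $\mathbf X_1-\boldsymbol\alpha$ and $\mathbf X_j$ on $\mathbf Z$. With $\Omega=n(\mathbf Z^\top\mathbf Z)^{-1}$,
$$\widehat\theta=\theta+\zeta/\sqrt n,\qquad \widehat\gamma=\gamma+\xi/\sqrt n,\qquad \zeta=\varrho'\xi+\sqrt{1-\varrho^2}\,\zeta',$$
where $\xi,\zeta'$ are independent $N(0,\Omega)$ vectors, independent of $u$.

Put $D=\varrho'(I-\Omega^{-1})$. The vectors $\zeta-D\xi$ and $\xi$ have cross-covariance $\varrho'I$, and each has covariance at least $0.66I$. Since $\varrho'\le0.2$, we can represent them as
$$\zeta-D\xi=\sqrt{\varrho'}\eta+\zeta_1,\qquad \xi=\sqrt{\varrho'}\eta+\xi_1.$$
Here $\eta,\zeta_1,\xi_1$ are independent centered Gaussians, $\eta$ is standard, and $\operatorname{Cov}(\zeta_1)\succeq I/4$. With $\kappa=\sqrt{k/n}$ and the notation of (12),
$$\sqrt n\,\widehat\gamma=\xi':=\sqrt{\varrho'}\eta'+\xi_1,\qquad \sqrt k\,\widehat\theta=u'+\kappa(\zeta_1-\sqrt nD\gamma)+\kappa D\xi'.$$
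Make three successive changes.

1. Delete $\sqrt nD\gamma$. Given $(u,\eta,\xi_1)$, this shifts $\zeta_1$, at TV cost at most $\mathrm E\|\sqrt nD\gamma\|\le C\kappa\|D\|_F$.
2. Replace $(u',\eta')$ by $(u,\eta)$, at cost at most $C\varrho$ by (12). Now $\xi'\sim N(0,\Omega)$ is independent of $(u,\zeta_1)$.
3. Delete $\kappa D\xi'$. Given $(\xi',\zeta_1)$, this shifts $u$, at cost at most $C\kappa\|D\|_F$ by (12).

We have $\mathrm E\|I-\mathbf Z^\top\mathbf Z/n\|_F^2\le\mathrm E\|Z\|^4/n\le6k^2/n$. The average total cost is therefore at most $C\varrho(1+k^{3/2}/n)\le C\varrho$. After these changes, $\mathbf Z\widehat\gamma$ is standard normal on the first space and independent of $\widehat\theta$.

**Step 7: conclusion.** We have reached a model in which $\mathbf X_j$ is standard normal and independent of $(\mathbf Y,\mathbf Z,\mathbf X_1)$. The law of this triple does not depend on $j$. Off the event in Step 4, define the model by taking $\mathbf X_1=0$ and $\mathbf X_j$ independent standard normal.

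Append the remaining predictors using (F2). The resulting law $\mathbb Q$ of $\mathcal T$ is the same for all $j>k+1$. Let $\overline{\mathbb P}_j$ be the law of $\mathcal T$ in the original model, averaged over the prior conditioned on $\mathcal G$. Steps 2–6 give
$$\mathrm{TV}(\overline{\mathbb P}_j,\mathbb Q)\le C\varrho+o(1)\qquad\text{for every }j>k+1.$$

There are at least $p-s$ such indices. If $|\widehat{\mathcal A}|\le L$, one of them satisfies $\mathbb Q(j\in\widehat{\mathcal A})\le L/(p-s)$. For an arbitrary selector, the events $\{\widehat{\mathcal A}=\{1,\ldots,k+1,j\}\}$ are disjoint, so one has $\mathbb Q$-probability at most $1/(p-s)$. Transfer each bound to $\overline{\mathbb P}_j$, which is a mixture over $\mathcal P_0(s,b)$. This proves both claims. ∎

## References

Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli*, 22.

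Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. Preprint, cited from memory.

Chang, W., Kuchibhotla, A. K., and Rinaldo, A. (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.

Cook, R. D. (1998). *Regression Graphics*. Wiley.

Cook, R. D. and Forzani, L. (2008). Principal fitted components for dimension reduction in regression. *Statistical Science*, 23.

Cook, R. D. and Ni, L. (2006). Using intraslice covariances for improved estimation of the central subspace in regression. *Biometrika*, 93.

de Seguins Pazzis, C. (2017). Sums of quadratic endomorphisms of an infinite-dimensional vector space. Preprint.

Guo, Y., Zhu, Z., and Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

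Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86.

Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. Preprint.

Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Transactions on Information Theory*, 66.

Needell, D. and Tropp, J. A. (2009). CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Applied and Computational Harmonic Analysis*, 26.

Neykov, M., Lin, Q., and Liu, J. S. (2016). Signed support recovery for single index models in high-dimensions. arXiv:1511.02270.

Neykov, M., Liu, J. S., and Cai, T. (2016). L1-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. *Journal of Machine Learning Research*, 17.

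Pearcy, C. and Topping, D. (1967). Sums of small numbers of idempotents. *Michigan Mathematical Journal*, 14.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Voiculescu, D. (1991). Limit laws for random matrices and free products. *Inventiones Mathematicae*, 104.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory*, 55.

Wang, J.-H. and Wu, P. Y. (1991). Sums of square-zero operators. *Studia Mathematica*, 99.

Zeng, J., Mai, Q., and Zhang, X. (2024). Subspace estimation with automatic dimension and variable selection in sufficient dimension reduction. *Journal of the American Statistical Association*, 119.

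Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations. *IEEE Transactions on Information Theory*, 57.
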